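# On the Gelfand–Sahu Bound for Switching Between Finite Reversible Markov Chains

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gelfand and Sahu bounded the variation distance to equilibrium of a finite Markov chain which switches between two transition matrices, both reversible with respect to the same positive distribution. We prove their bound, with the same constant and for any number of such matrices, in two short steps. One expands a square. The other drops terms from a sum of squares. The usual modern proof rests on the spectral theorem and the Cauchy–Schwarz inequality, and ours uses neither. We also determine the best constant valid for all run lengths, and show that one step of the original argument fails.

Key words: Markov chain Monte Carlo; Reversibility; Samuelson's inequality; Time inhomogeneous chains; Variation distance.

## 1 Introduction

A Markov chain Monte Carlo algorithm need not keep the same transition matrix throughout a run. Gelfand and Sahu (1994) proposed moving to a better one part way through. Their main theorem supports this proposal for finite reversible chains with a common invariant distribution. It bounds the distance to equilibrium by a product with one eigenvalue factor for each transition, extending the bound of Diaconis and Stroock (1991) for a single matrix.

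The original argument diagonalizes both matrices and estimates a product entry by entry. A much shorter route is now standard. The chi-square distance dominates the variation distance and contracts at each transition, an approach which goes back to Mihail (1989) and Fill (1991). For time inhomogeneous chains the closest work is Saloff-Coste and Zúñiga (2007); see also Del Moral *et al.* (2003) and Saloff-Coste and Zúñiga (2009). Bouthat *et al.* (2026) multiply operator norms in the same way for doubly stochastic matrices. This is the simplest earlier proof known to us, and it is our benchmark.

Our goal is to remove both of the tools on which that proof depends, the spectral theorem and the Cauchy–Schwarz inequality. We follow the variance of a single vector of signs. That variance is a sum over pairs of states, and the bound appears, with its exact constant, when we keep only the pairs containing the starting state. Beyond elementary algebra, we need only the fact that a continuous function attains its maximum on a sphere.

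The ingredients are classical and are credited in Section 3.2. What we offer is their combination into a complete proof with fewer prerequisites. A reader who counts the two standard tools as free will find the gain modest, since the benchmark is then only a few lines long itself.

Section 2 fixes notation and recalls the benchmark. Section 3 contains the theorem and its proof. Section 4 gives two examples, neither of which is needed for the proof.

## 2 Reversible Chains and Eigenvalue Bounds

### 2.1 Notation and Review

Let $h$ be a probability distribution on $\{1,\dots,r\}$, where $r\ge2$ and every $h_l>0$. For a real column vector $f$ write

$$E(f)=\sum_l h_lf_l,\qquad V(f)=E\{(f-E(f))^2\},$$

with products of vectors taken coordinatewise. Let $Z=\{f:E(f)=0\}$.

A stochastic matrix $P$ is *reversible* with respect to $h$ if $h_kP_{kl}=h_lP_{lk}$ for all $k,l$. Equivalently,

$$E(f\cdot Pg)=E(Pf\cdot g)\quad\text{for all } f,g. \tag{1}$$

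Taking $g=\mathbf 1$, the vector of ones, gives $E(Pf)=E(f)$. Thus $P$ fixes the constants and maps the complementary subspace $Z$ into itself. Its eigenvalues on $Z$ are therefore those left when one copy of the eigenvalue 1 is deleted. Let $\beta(P)$ be their largest modulus. This is the quantity $\beta^{(*)}$ of Gelfand and Sahu.

### 2.2 The Standard Argument

The model result concerns a single matrix. We state it for comparison only.

**Theorem 1** (Diaconis and Stroock): *If $P$ is irreducible and reversible with respect to $h$, then for all $j$ and $t$,*

$$\Big(\sum_l|(P^t)_{jl}-h_l|\Big)^2\le\frac{1-h_j}{h_j}\,\beta(P)^{2t}.$$

The standard extension to a product $K=Q_1\cdots Q_t$ of reversible matrices introduces the norm $\chi(x)=(\sum_l x_l^2/h_l)^{1/2}$ on row vectors. With $\delta_j$ the point mass at $j$, it has three parts.

(a) Conjugate each $Q_i$ by $\mathrm{diag}(\sqrt{h_l})$, apply the spectral theorem, and expand in an orthonormal eigenbasis. This gives $\chi(xQ_i)\le\beta(Q_i)\chi(x)$ whenever $\sum_l x_l=0$.

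(b) Apply the Cauchy–Schwarz inequality to get $\sum_l|K_{jl}-h_l|\le\chi((\delta_j-h)K)$.

(c) Compute $\chi(\delta_j-h)^2=(1-h_j)/h_j$.

Below, display (5) takes the place of the diagonalization in (a), and display (6) does the work of both (b) and (c).

## 3 The Bound under Changing $P$

### 3.1 Theoretical Results

**Theorem 2:** *Let $h$ be a strictly positive distribution on $\{1,\dots,r\}$, $r\ge 2$. Let $Q_1,\dots,Q_t$ be stochastic matrices reversible with respect to $h$, and let $K=Q_1\cdots Q_t$. Then for every $j$,*

$$\Big(\sum_l|K_{jl}-h_l|\Big)^2\le\frac{1-h_j}{h_j}\prod_{i=1}^t\beta(Q_i)^2. \tag{2}$$

*In particular, for two such matrices $P_1,P_2$ and $1\le s\le t$,*

$$\Big(\sum_l|(P_1^sP_2^{t-s})_{jl}-h_l|\Big)^2\le\frac{1-h_j}{h_j}\,\beta(P_1)^{2s}\beta(P_2)^{2(t-s)}. \tag{3}$$

**Proof:** *Step 1.* We show that every reversible $P$ satisfies

$$V(Pf)\le\beta(P)^2\,V(f)\quad\text{for all } f. \tag{4}$$

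Let $u$ maximize $V(Pu)$ on the sphere $\{u\in Z:V(u)=1\}$, and call the maximum $\sigma^2$, with $\sigma\ge0$. By centering and scaling, $V(Pf)\le\sigma^2V(f)$ for all $f$. In particular $V(P^2u)\le\sigma^4$. By (1), $E(u\cdot P^2u)=V(Pu)=\sigma^2$. Hence

$$E\{(P^2u-\sigma^2u)^2\}=V(P^2u)-2\sigma^4+\sigma^4\le0. \tag{5}$$

So $(P-\sigma I)(P+\sigma I)u=0$, and one of the two factors is singular on $Z$. Thus $\sigma\le\beta(P)$, which proves (4).

*Step 2.* Let $d=\sum_l|K_{jl}-h_l|$. Put $f_l=1$ if $K_{jl}>h_l$ and $f_l=-1$ otherwise, and let $g=Kf$. Then $d=g_j-E(f)=g_j-E(g)$. Write the variance of $g$ as a sum over pairs of states, and keep only the pairs containing $j$:

$$V(g)=\sum_{k<l}h_kh_l(g_k-g_l)^2\ \ge\ h_j\sum_lh_l(g_j-g_l)^2=h_j\{V(g)+d^2\}. \tag{6}$$

Both equalities come from $\sum_lh_l(g_k-g_l)^2=V(g)+(g_k-E(g))^2$, the first by averaging over $k$ with weights $h_k$ and halving, the second by taking $k=j$. Rearranging (6) and applying (4) to each factor of $K$ gives

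$$d^2\le\frac{1-h_j}{h_j}\,V(Kf)\le\frac{1-h_j}{h_j}\,V(f)\prod_{i=1}^t\beta(Q_i)^2. \tag{7}$$

Since $V(f)=1-E(f)^2\le1$, this proves (2). ∎

Inequality (3) is Theorem 2 of Gelfand and Sahu. They work in the setting of Theorem 1, where the matrices are reversible and irreducible, so $h$ is positive and our hypotheses hold. Theorem 1 is the case $s=t$.

### 3.2 Additional Remarks

Inequality (4) is well known, and is usually derived from an eigenbasis (Levin and Peres 2017, Chapter 12). Step 1 adapts the classical device for producing one eigenvector of a compact symmetric operator (Riesz and Sz.-Nagy 1955). A proof of the spectral theorem would continue from there by induction on orthogonal complements, after which (a) would expand in the resulting basis. Neither of those stages is needed here.

The inequality $(g_j-E(g))^2\le V(g)(1-h_j)/h_j$ obtained from (6) is the weighted form of the Laguerre–Samuelson inequality (Samuelson 1968). It has many proofs, surveyed by Jensen and Styan (1999), and we claim no priority for this one. It explains the constant in the theorem: the value at a state of mass $h_j$ can lie at most $\sqrt{(1-h_j)/h_j}$ standard deviations from the mean. Letting the chain act on a test function is also familiar, usually together with the Cauchy–Schwarz inequality (see, e.g., Qin 2024).

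Like the original, Theorem 2 is a statement about given matrices. If they are selected using the chain's own past, row $j$ of $K$ need not be the distribution of the chain at time $t$.

## 4 Two Examples

The first example shows that the proof yields the best constant, and that the use of the variance is forced. The second shows why the original argument could not simply be abridged.

### 4.1 Reflections

Let $u,v\in Z$ be distinct, with $V(u)=V(v)=1$. Put $w=u-v$ and define the reflection

$$Rf=f-2\,\frac{E(wf)}{E(w^2)}\,w.$$

Then $R$ satisfies (1), fixes $\mathbf 1$, preserves $Z$, exchanges $u$ and $v$, and has $R^2=I$. Let $\Pi$ be the matrix with every row equal to $h$. For small $b>0$ the matrix

$$S_b=(1-b)\Pi+bR$$

has positive entries, so it is stochastic, irreducible and reversible. It acts on $Z$ as $bR$, whence $\beta(S_b)=b$. We draw two consequences.

*The best constant.* Let $c=\max_A4h(A)\{1-h(A)\}$, the maximum being over sets of states, so that $0<c\le1$. Every vector of signs has variance at most $c$. By (7), the right sides of (2) and (3) may therefore be multiplied by $c$. This refinement can also be viewed as a weighted form of the expander mixing lemma (Alon and Chung 1988).

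For any $h$ and $j$, no smaller factor works for all matrices and all $t$. Choose a maximizing $A$ with $j\notin A$, passing to the complement if necessary. Let $u$ and $v$ be the indicators of $\{j\}$ and $A$, standardized to mean 0 and variance 1. They are distinct because $u_j>0>v_j$. Take $P_1=S_{b_1}$, $P_2=S_{b_2}$ and $t$ odd. Then $K=P_1^sP_2^{t-s}$ sends $v$ to $b_1^sb_2^{t-s}u$. The vector $f$ equal to $1$ on $A$ and $-1$ elsewhere satisfies $f-E(f)=\sqrt c\,v$, so

$$\sum_l|K_{jl}-h_l|\ \ge\ (Kf)_j-E(f)=\sqrt c\;b_1^sb_2^{t-s}\sqrt{\frac{1-h_j}{h_j}}.$$

The refined bound thus holds with equality.

*The role of the variance.* Suppose a norm $N$ on $Z$ satisfies $N(Pf)\le\beta(P)N(f)$ for every reversible $P$ and every $f\in Z$. For any $u,v$ as at the start of this section, taking $P=S_b$ gives $N(v)\le N(u)$, and by symmetry $N(u)=N(v)$. Hence $N$ is a multiple of $\sqrt V$. Any proof which contracts one fixed norm of the test function by $\beta(P)$ at each transition must therefore use (4).

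### 4.2 A Failure of the Entrywise Bound

In Section 4.1 of their technical report, Gelfand and Sahu use an estimate written $a_{jl}\le a'_{jl}$. Since $a_{jl}=\sqrt{h_j/h_l}\,(P_1^s)_{jl}$, it asserts, with $\beta=\beta(P_1)$, that

$$P_1^s\le\beta^sI+(1-\beta^s)\Pi\quad\text{entry by entry}. \tag{8}$$

Both sides have row sums equal to 1, so (8) holds only when the two matrices coincide. For an explicit failure, take $h$ uniform, $s=1$ and

$$P_1=\frac14\begin{pmatrix}3&1&0\\1&2&1\\0&1&3\end{pmatrix}.$$

The eigenvalues are $1$, $3/4$ and $1/4$, and the $(1,2)$ entry of (8) reads $1/4\le1/12$. The intermediate estimate is thus false in general, although the theorem itself is correct, as Section 3.1 shows.
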